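\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Order-Optimal Updating Mechanisms for Asynchronous Agreement over Rooted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how fast averaging agents can agree when only their updating times can be designed. The network is any fixed rooted stochastic matrix, possibly periodic and with zero diagonal, and time is counted in communication rounds. We show that the least number of rounds needed to halve the disagreement is of the order of Seneta's condition number $\kappa$ of the matrix, whatever the number of agents. The optimum is attained by letting some agents rest for long periods. We then construct one mechanism, using only independent coin tosses and a common count of rounds, that halves the expected disagreement on every rooted network in $O(\kappa\log(4\kappa))$ rounds. Bernoulli clocks can need order $\kappa^2$ rounds. The mechanism also tolerates adversarial delays and updating intervals with a known bound $B$, in which case it takes $O(B^2\kappa\log(4B\kappa))$ rounds. Finally, we prove that no mechanism chosen independently of the network and the states can avoid the logarithm on all networks, and that deterministic such mechanisms can be forced to take at least order $\kappa^{4/3}$ rounds.
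\end{abstract}

\section{Introduction}
Repeated averaging is one of the basic operations of distributed computation and opinion dynamics \cite{DeGroot,BT}. Its asynchronous versions have been studied for decades, mostly with the aim of showing that agreement survives irregular updating times and delays \cite{BT,LM,CMA}. These results require some or all of the agents to put a positive weight on their own states. The accompanying bounds on the convergence time for general directed networks grow exponentially with the number of agents, see e.g., \cite{NO}.

More recently, Qin, Cao and Anderson \cite{QCA} have shown that asynchrony can also be the cause of agreement. Agents that cannot use their own states may oscillate forever when they update together. They nevertheless agree almost surely on every rooted network under random clocks that give each updating order a positive probability. The proof combines a finite-step stochastic Lyapunov function with special updating orders, called hierarchical sequences, and the rate that it yields is exponentially small. The search for other updating mechanisms is proposed in \cite[Remark 3]{QCA}. For Poisson clocks, Elboim, Peres and Peretz \cite{EPP} have obtained spectral bounds on the agreement time, which are polynomial on undirected and Eulerian graphs; nonlinear variants are treated in \cite{Gan}. These works analyze given clocks. The purpose of this paper is to find the \emph{fastest} way of timing the updates, and to find what is lost when the network is unknown.

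We first show that the answer for a known network is given by a single number $\kappa$. It is the largest ratio between the disagreement of a state and the spread of the changes that one synchronous update makes to it. This condition number was used by Seneta in perturbation theory \cite{Seneta93}, and it is closely related to the Ces\`aro mixing time and the forget time of a Markov chain \cite{ALW}. No schedule halves the disagreement in fewer than $\kappa/2$ rounds, even if the agents may store their past states and form convex combinations of them. Agents with such a memory can match this bound by averaging over time. We prove that agents without memory can match it too, up to an absolute constant, by timing alone. The result needs no reversibility, no self-weights and no lower bound on the positive weights, and it does not involve the number of agents.

The mechanism behind this result is simple: a random set of agents rests for a long period, and then all agents update for a while. We use it to build one mechanism for all rooted networks, which loses only a factor of order $\log(4\kappa)$. On a directed cycle of $n$ agents it takes $O(n\log n)$ rounds, whereas Bernoulli clocks, Poisson clocks and a common self-weight all need time at least of order $n^2$. The guarantee remains polynomial under adversarial bounded asynchrony. We then prove a matching lower bound: every mechanism chosen independently of the network and the states needs order $\kappa\log\kappa$ rounds on some networks. The loss is polynomial if the mechanism is deterministic, or if its updating intervals are bounded by a constant as in \cite[Assumption 3]{QCA}.

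Several ingredients have been borrowed. The representation of states by backward random walks is standard, see e.g., \cite{EPP}. Stopping two walks that follow a common path at a sparse random set is the idea of distinguished points in cryptography \cite{vOW,BGI}. Trying all dyadic densities in turn comes from radio broadcasting \cite{BGIradio}, where lower bounds rest on the fact that one transmission serves only a few densities \cite{ABLP}. To our knowledge, the characterization of the optimal agreement time, the mechanisms attaining it, and the lower bounds for unknown networks are new.

The rest of the paper proceeds as follows. Section II defines the problem and states the result for a known network. Section III proves a finite-step decrease under random resting. Section IV treats unknown networks, and Section V gives the lower bounds for them. Section VI concludes.

\textit{Notation}: Let $\mathbf N=\{1,\dots,n\}$ with $n\ge2$, and let $\one$ be the all-one vector. The $i$th entry of $x\in\R^n$ is $x^i$, and $v(x)=\max_ix^i-\min_ix^i$. We write $a\wedge b=\min\{a,b\}$, and $\ind[\cdot]$ for an indicator. Logarithms are to base $2$. Intervals of time consist of integers, and $\nu(I)=\sum_{r\in I}\nu(r)$ for a function $\nu$ and such an interval $I$. The letters $c$ and $C$ denote positive absolute constants, which have not been optimized.

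\section{Agreement Time and the Condition Number}
Consider $n$ agents coupled by a stochastic matrix $W=[w_{ij}]$. In round $k\ge1$ the agents in a set $S_k\subseteq\mathbf N$ update, so that
\begin{equation}\label{basic}
x_k^i=\begin{cases}\sum_{j}w_{ij}x_{k-1}^j,& i\in S_k,\\ x_{k-1}^i,& i\notin S_k.\end{cases}
\end{equation}
This is the asynchronous model of \cite[Sec. IV]{QCA}. Any number of agents may update in a round, and information crosses at most one edge per round. We call $(S_k)$ a \emph{schedule} and write $x_k=\Phi_kx_0$.

The matrix $W$ is \emph{rooted} if the Markov chain with transition matrix $W$ has exactly one closed class. This is necessary for agreement, since distinct closed classes never influence each other. A rooted $W$ has a unique stationary distribution $\pi$. The kernel of $I-W$ is then spanned by $\one$, and its range is $\{y:\pi^\top y=0\}$.

The coefficient of ergodicity of a stochastic matrix $A$ is
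\begin{equation}\label{tau}
\tau(A)=\max_{v(x)>0}\frac{v(Ax)}{v(x)}=\max_{i,j}\max_{\Gamma\subseteq\mathbf N}\sum_{l\in\Gamma}(a_{il}-a_{jl}).
\end{equation}
It is convex and submultiplicative, it bounds the modulus of every eigenvalue other than $1$, and it is less than $1$ exactly when $A$ is scrambling \cite{SenetaBook}.

\begin{definition}\label{def:mech}
An \emph{updating mechanism} is a probability law on schedules; the schedule is drawn independently of the states. Its \emph{agreement time} on $W$ is the least $k$ with $\E\tau(\Phi_k)\le1/2$. The least agreement time on $W$ among all mechanisms is denoted by $T^*(W)$.
\end{definition}

\begin{definition}
The \emph{condition number} of a rooted $W$ is
\[
\kappa=\kappa(W)=\max_{v(x)>0}\frac{v(x)}{v(x-Wx)}.
\]
\end{definition}

If $x-Wx$ is a multiple of $\one$, then it vanishes because $\pi^\top(x-Wx)=0$, and so $v(x)=0$. Hence the maximum is finite and is attained. Also $\kappa\ge1/2$, since $v(x-Wx)\le2v(x)$. One can compute $\kappa$ as half of the largest $1$-norm distance between two rows of $(I-W+\one\pi^\top)^{-1}$ \cite{Seneta93}.

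\textit{Example 1.} Let $n$ be even, and let each agent copy its successor on a directed cycle. A sequence that rises for $a$ steps and falls for $n-a$ steps, with increments in an interval of length one, has range at most $a(n-a)/n$. Applying this bound to the two arcs between a minimum and a maximum gives $\kappa=n/4$, with equality for a triangular profile. Synchronous updates only rotate the states. Suppose that each agent updates independently with probability $q$ in each round. Then $\E\Phi_k=((1-q)I+qW)^k$, which is also the product obtained from the self-weight $1-q$. The matrix $(1-q)I+qW$ has an eigenvalue other than $1$ with modulus at least $1-C/n^2$. Thus $\E\tau(\Phi_k)\ge(1-C/n^2)^k$ for large $n$, and at least order $\kappa^2$ rounds are needed for every $q$. The same calculation with the matrix exponential applies to Poisson clocks of unit rate. \hfill$\Box$

Our first main result shows that such a loss can be avoided on every network.

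\begin{theorem}\label{thm:opt}
For every rooted stochastic matrix $W$,
\[
\kappa(W)/2\le T^*(W)\le C\kappa(W).
\]
The upper bound is attained by a deterministic periodic schedule, depending on $W$, that uses at most two updating sets.
\end{theorem}

The upper bound is proved in Section III. The lower bound follows from the next proposition, which also covers delays, memory and state-dependent updating times.

\begin{proposition}\label{prop:lower}
For every rooted $W$ there is a vector $z$ with $v(z)>0$ and the following property. Let $x_k=z$ for $k\le0$. For $k\ge1$, let each $x_k^i$ be a convex combination of numbers of the forms $x_{k'}^i$ with $k'<k$ and $\sum_jw_{ij}x_{k_j}^j$ with all $k_j<k$. Then $v(x_k)\ge(1-k/\kappa)v(z)$ for all $k\ge0$.
\end{proposition}

\begin{IEEEproof}
Choose $z$ with $v(z)=\kappa$ and $v(Wz-z)=1$. Since $\pi^\top(Wz-z)=0$, the entries of $Wz-z$ lie between $-a$ and $b$ for some $a,b\ge0$ with $a+b=1$. Induction on $k$ gives
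\[
z^i-ka\le x_k^i\le z^i+kb .
\]
Comparing the agents at which $z$ is largest and smallest, we obtain $v(x_k)\ge\kappa-k$.
\end{IEEEproof}

In the upper bounds, $\kappa$ enters only through the following standard estimate.

\begin{lemma}\label{lem:ces}
Let $W$ be rooted. For $f\in[0,1]^n$, $i\in\mathbf N$ and any integer $t\ge1$,
\[
\Big|\frac1t\sum_{s=0}^{t-1}(W^sf)^i-\pi^\top f\Big|\le\frac\kappa t .
\]
\end{lemma}

\begin{IEEEproof}
Write $f-(\pi^\top f)\one=(I-W)z$. Then $v(z)\le\kappa v(f)\le\kappa$. The expression inside the modulus equals $(z-W^tz)^i/t$, and $|(z-W^tz)^i|\le v(z)$.
\end{IEEEproof}

\section{Finite-Step Decrease under Random Resting}
In this section and the next, we allow the designer less control than in \eqref{basic}. The designer decides only when an agent \emph{rests} and when it is \emph{awake}. The states evolve by
\begin{equation}\label{delayed}
x_k^i=\begin{cases}\sum_jw_{ij}x^j_{k-d_{ij}(k)},& i\in S_k,\\ x_{k-1}^i,& i\notin S_k,\end{cases}
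\end{equation}
from given vectors $x_{1-B},\dots,x_0$. We impose the following form of partial asynchronism \cite[Ch. 7]{BT}.

\begin{assumption}\label{ass}
There is a known integer $B\ge1$ such that:
\begin{enumerate}
\item[a)] a resting agent does not update;
\item[b)] an agent that is awake in $B$ consecutive rounds updates in at least one of them;
\item[c)] the delays satisfy $1\le d_{ij}(k)\le B$.
\end{enumerate}
\end{assumption}

Within these limits, the updating times and delays may be chosen by an adversary who knows the states and all coin tosses. When $B=1$, \eqref{delayed} reduces to \eqref{basic}, and $S_k$ is the set of awake agents. As a Lyapunov function we take
\[
V_k=\max_{i,\;k-B<k'\le k}x^i_{k'}-\min_{i,\;k-B<k'\le k}x^i_{k'} .
\]
The maximum is nonincreasing in $k$ and the minimum is nondecreasing. Hence all states converge to a common limit whenever $V_k\to0$.

\begin{definition}\label{def:block}
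Let $t\ge1$ be an integer, $\ell=2Bt$, and $H\subseteq\mathbf N$. A \emph{$(t,H)$-block} consists of $8B\ell=16B^2t$ consecutive rounds. The agents outside $H$ are awake throughout. The agents in $H$ are awake in the last $\ell$ rounds and rest before them.
\end{definition}

\begin{theorem}\label{thm:block}
Let $W$ be rooted, let Assumption \ref{ass} hold, and let $t\ge200\kappa$ be an integer. There are a function $\theta:2^{\mathbf N}\to[0,1]$ and an integer $1\le r\le\log(12Bt)$, both depending only on $W,B,t$, such that:

\emph{i)} in every execution of a $(t,H)$-block that starts after round $k$,
\[
V_{k+16B^2t}\le\theta(H)V_k;
\]

\emph{ii)} if each agent joins $H$ independently with probability $2^{-r}$, then $\E\theta(H)\le31/32$.
\end{theorem}

When such blocks are repeated with independent sets $H$, the function $V$, observed at the ends of the blocks, is thus a finite-step stochastic Lyapunov function in the sense of \cite{QCA}. Its relative decrease is an absolute constant.

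To prove Theorem \ref{thm:block}, we trace each state backward in time along a Markov chain. After a random shift, the chains traced from all agents look like one stationary path, but they occupy different positions on it. A resting agent further along the path collects all of them.

We say that $H$ \emph{catches} a sequence of agents $(\zeta_0,\dots,\zeta_{3\ell})$ \emph{at} $h$ if $h$ is the first member of $H$ among $\zeta_\ell,\dots,\zeta_{3\ell}$, and no member of $H$ other than $h$ occurs among $\zeta_0,\dots,\zeta_\ell$. Let $Z=(Z_0,\dots,Z_{3\ell})$ be a stationary Markov chain with transition matrix $W$. For a fixed $H$, let $\chi(H)$ be the probability that $H$ catches $Z$.

\begin{proposition}\label{prop:catch}
Statement i) of Theorem \ref{thm:block} holds with
\[
\theta(H)=\min\{1,\;1-\chi(H)+2\kappa/t\}.
\]
\end{proposition}

\begin{IEEEproof}
Number the rounds of the block by $1,\dots,T$, where $T=8B\ell$. Fix the whole execution, so that all updating times and delays are deterministic. The case $V_0=0$ is trivial. After an affine change we may therefore assume that $V_0=1$ and that all entries of $x_{1-B},\dots,x_0$ lie in $[0,1]$.

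Fix an agent $i$ and a round $k$ with $T-B<k\le T$. Let $X_0=i,X_1,\dots$ be a Markov chain with transition matrix $W$, and put $\sigma_0=k$. If agent $X_s$ has no update in $(0,\sigma_s]$, stop and put $N=s$. Otherwise let $\rho$ be its last update in this interval, and put
\[
\sigma_{s+1}=\rho-d_{X_sX_{s+1}}(\rho).
\]
Then $N$ is a bounded stopping time. By \eqref{delayed}, $x^{X_s}_{\sigma_s}$ is a martingale up to time $N$. Therefore
\begin{equation}\label{rep}
x_k^i=\E Y,\qquad Y=x^{X_N}_{\sigma_N}=x^{X_N}_{\sigma_N\wedge0}\in[0,1].
\end{equation}

An agent that has updated in the block stays awake until the block ends. Hence $\sigma_s-\rho\le B-1$, and $1\le\sigma_s-\sigma_{s+1}\le2B-1$ for $s<N$. It follows that
\begin{equation}\label{times}
T+B-2B(s+1)\le\sigma_s\le T-s,\qquad s\le N.
\end{equation}
This has three consequences.

\emph{1)} We have $N\ge t$. Otherwise $\sigma_N\ge T-\ell+B$, and every agent has updated by that round.

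\emph{2)} If $N<4\ell$, then $X_N\in H$ and $Y=x_0^{X_N}$. Indeed $\sigma_N\ge B$, and every agent outside $H$ has updated by round $B$.

\emph{3)} If $s\ge\ell$ and $X_s\in H$, then $N\le s$. Indeed, if $N\ge s$, then $\sigma_s\le T-\ell$, and $X_s$ has not updated by that round.

Fix $e\in\{0,\dots,t-1\}$, and suppose that $H$ catches $(X_e,\dots,X_{e+3\ell})$ at $h$. Let $s^*$ be the first $s\ge\ell$ with $X_{e+s}\in H$. By 1) and 3), $e<N\le e+s^*<4\ell$. The only member of $H$ among $X_e,\dots,X_{e+s^*}$ is $h$, so 2) gives $Y=x_0^h$.

Define $f_-(\zeta)=f_+(\zeta)=x_0^h$ if $H$ catches $\zeta$ at $h$. If $H$ does not catch $\zeta$, define $f_-(\zeta)=0$ and $f_+(\zeta)=1$. We have shown that
\[
f_-(X_e,\dots,X_{e+3\ell})\le Y\le f_+(X_e,\dots,X_{e+3\ell})
\]
for $0\le e<t$. Take expectations, average over $e$, and apply Lemma \ref{lem:ces} to the vectors whose $j$th entries are the means of $f_\pm$ for the chain started at $j$. Together with \eqref{rep}, this gives
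\[
\E f_-(Z)-\kappa/t\le x_k^i\le\E f_+(Z)+\kappa/t .
\]
These bounds do not depend on $i$ or $k$, and they differ by $1-\chi(H)+2\kappa/t$. Since also $V_T\le V_0$, the claim follows.
\end{IEEEproof}

It remains to choose a density for which $H$ is likely to miss the first part of the path and to meet the second.

\begin{IEEEproof}[Proof of Theorem \ref{thm:block}]
Consider the sets $A=\{Z_0,\dots,Z_\ell\}$ and $A'=\{Z_\ell,\dots,Z_{3\ell}\}$. Let $m$ be an integer median of $|A|$, so that $1\le m\le\ell+1\le3Bt$. Let $f^j$ be the probability that the chain started at $j$ visits at least $m$ distinct agents at times $0,\dots,\ell$. Then $\pi^\top f\ge1/2$.

For $0\le s<t$, the set $A'$ contains $Z_{\ell+s},\dots,Z_{2\ell+s}$. Hence the Markov property and Lemma \ref{lem:ces} yield
\[
\Pr\big[|A'|\ge m\mid Z_0,\dots,Z_\ell\big]\ge\max_{s<t}(W^sf)^{Z_\ell}\ge\frac12-\frac\kappa t .
\]
Consequently,
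\begin{equation}\label{ranges}
\Pr\big[|A|\le m\le|A'|\big]\ge\frac12\Big(\frac12-\frac1{200}\Big).
\end{equation}

Choose $r$ with $2m\le2^r<4m$, so that $1\le r\le\log(12Bt)$. Let $H$ have density $q=2^{-r}$ and be independent of $Z$. Fix a path $Z$ in the event of \eqref{ranges}, and list the distinct agents of $A'$ as $a_1,a_2,\dots$ in the order in which they appear from time $\ell$ on. For $1\le b\le m$, consider the event that $a_b$ is the only member of $H$ in $A\cup\{a_1,\dots,a_b\}$. These events are disjoint, and on each of them $H$ catches $Z$. Their total probability is at least
\[
\sum_{b=1}^mq(1-q)^{b-1+m}=y(1-y),\qquad y=(1-q)^m .
\]
Since $1/4<qm\le1/2$, we have $1/2\le y\le\exp(-1/4)$, and so $y(1-y)>1/6$. Proposition \ref{prop:catch} and \eqref{ranges} now give
\[
\E\theta(H)\le1-\frac1{12}\Big(\frac12-\frac1{200}\Big)+\frac1{100}=\frac{31}{32}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:opt}]
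By Proposition \ref{prop:lower}, every schedule satisfies $\tau(\Phi_k)\ge1-k/\kappa$, which proves the lower bound. For the upper bound, take $B=1$ and $t=\lceil200\kappa\rceil$. By Theorem \ref{thm:block}, some fixed set $H$ has $\theta(H)\le31/32$. Repeat the $(t,H)$-block, whose updating sets are $\mathbf N\setminus H$ and $\mathbf N$. Since $(31/32)^{22}<1/2$, we obtain $\tau(\Phi_k)<1/2$ for $k=352t\le C\kappa$.
\end{IEEEproof}

\begin{remark}
The density $2^{-r}$ is set by the number of \emph{distinct} agents that the chain visits in $\ell$ steps. This number is not determined by $\kappa$, since the chain may dwell for a long time in small groups of agents. This is the source of the logarithm in the next two sections.
\end{remark}

\section{Agreement over Unknown Networks}
We now remove the need to know $t$ and $r$. For $a\ge1$, a \emph{sweep of level $a$} consists of $22$ blocks with $t=2^a$ and density $2^{-r}$ for each $r=1,\dots,\lfloor\log(12B2^a)\rfloor$. At the start of every block, each agent tosses a fresh coin of its own to decide whether it joins $H$. The length of the sweep is
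\[
\Lambda_a=352B^22^a\lfloor\log(12B2^a)\rfloor,
\]
and $2\le\Lambda_{a+1}/\Lambda_a\le3$.

\begin{definition}\label{def:univ}
The \emph{universal resting mechanism} runs stages $J=1,2,\dots$ in turn. Stage $J$ consists of one sweep of level $J$, followed by $\lfloor\Lambda_J/(a^2\Lambda_a)\rfloor$ sweeps of level $a$ for each $1\le a<J$.
\end{definition}

To decide when to rest, an agent needs only $B$, the number of the current round and its own coins. It needs no identifier and no information on $W$ or $n$.

\begin{theorem}\label{thm:univ}
Let $W$ be rooted, let Assumption \ref{ass} hold, and put $K=CB^2\kappa\log(4B\kappa)$ with $C$ large enough. Under the universal resting mechanism there are random variables $\Theta_k$, determined by $W$, $B$ and the coins, such that $V_k\le\Theta_kV_0$ in every execution, and
\[
\E\Theta_k\le\min\Big\{\frac12,\;2^{-k/(K\log^2(4\kappa))}\Big\},\qquad k\ge K.
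\]
In particular, the agents agree exponentially fast almost surely. For $B=1$, the agreement time is at most $C\kappa\log(4\kappa)$.
\end{theorem}

\begin{IEEEproof}
Let $a=\lceil\log(200\kappa)\rceil$. Every sweep of level at least $a$ contains $22$ blocks with the density given by Theorem \ref{thm:block}. Let $\Theta_k$ be the product of the factors $\theta(H)$ of these blocks, over all such sweeps completed by round $k$. As $V$ never increases, $V_k\le\Theta_kV_0$. By independence, each of these sweeps contributes a factor of at most $1/2$ to $\E\Theta_k$.

Stage $J$ lasts at most $3\Lambda_J$ rounds, so it ends by round $6\Lambda_J$. Let $k\ge6\Lambda_a$, and let $J$ be the last stage completed by round $k$. Then $J\ge a$ and $k<6\Lambda_{J+1}\le18\Lambda_J$. The number of sweeps of level at least $a$ in stage $J$ is at least
\[
\max\Big\{1,\frac{\Lambda_J}{a^2\Lambda_a}\Big\}\ge\max\Big\{1,\frac{k}{18a^2\Lambda_a}\Big\}.
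\]
For large $C$ we have $6\Lambda_a\le K$ and $18a^2\Lambda_a\le K\log^2(4\kappa)$, which gives the bound. Finally, $\sum_k\gamma^k\E\Theta_k<\infty$ for some $\gamma>1$, so $\gamma^k\Theta_k\to0$ almost surely.
\end{IEEEproof}

\textit{Example 1 Cont.} Let $B=1$. If exactly one agent of the cycle rests for $n-1$ rounds, then all agents adopt its state. With a density of order $1/n$, exactly one agent rests with probability bounded away from zero. The universal mechanism reaches this density and duration within $O(n\log n)$ rounds, without knowing $n$. \hfill$\Box$

\section{Limits of Network-Independent Mechanisms}
We return to the model \eqref{basic} and to mechanisms in the sense of Definition \ref{def:mech}. The mechanism is now fixed before the network. It may depend on $n$ and on the order of magnitude of $\kappa$, and it may correlate the agents in any way.

\begin{theorem}\label{thm:limits}
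Let $t$ be a power of two larger than an absolute constant, let $n\ge t^6$, and fix an updating mechanism for $n$ agents. There is a rooted $W$ with $t/4\le\kappa(W)\le t$ on which the agreement time exceeds

\emph{i)} $ct\log t$, for every mechanism;

\emph{ii)} $ct^{4/3}$, if the mechanism is deterministic;

\emph{iii)} $ct^2/D$, if every agent updates at least once in any $D$ consecutive rounds.

\noindent In ii) and iii), $W$ can be taken periodic with zero diagonal.
\end{theorem}

Thus, for $B=1$, the agreement time in Theorem \ref{thm:univ} has the best possible order as a function of $\kappa$. Both randomness and long rests are needed to attain it. The networks used for i) have positive self-weights.

To prove the theorem, we reduce it to the concentration of a counting process, and then bound the fluctuations of this process. Throughout, the horizon $T$ is an integer with $1\le T\le t^2$.

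\subsection{Reduction to a Counting Process}
Let $p\in\{1,\frac12,\frac14,\dots\}$ be such that $L=pt\ge4$, and let $\mathcal U\subseteq\mathbf N$ have at least $n/2$ elements. Put $M=40t^4$, so that $LM\le|\mathcal U|$. A \emph{ring} is obtained by choosing $L$ disjoint layers of $M$ agents from $\mathcal U$, indexed modulo $L$. An agent in layer $a$ gives weight $1-p$ to itself and weight $p/M$ to each agent in layer $a+1$. Every remaining agent gives weight $1-p$ to itself and $p/M$ to each agent in layer $1$. The resulting matrix is rooted. For $p=1$ it is periodic with zero diagonal.

Every ring satisfies $t/4\le\kappa\le t$. To see the upper bound, let $v(x-Wx)\le1$. The entries of $x-Wx$ have $\pi$-mean zero, so their moduli are at most $1$. Each $x^i$ is therefore within $1/p$ of the average of the layer to which $i$ listens, and consecutive layer averages differ by at most $1/p$. Hence $v(x)\le(L/2+2)/p\le t$. For the lower bound, let $x^i$ be the cyclic distance from the layer of $i$ to layer $0$, with $x^i=0$ for the remaining agents. Then $v(x)=L/2$ and $v(x-Wx)=2p$.

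Fix a schedule and reverse time. The \emph{pattern} of agent $i$ is $\{r\in[1,T]:i\in S_{T+1-r}\}$. Let $\omega$ be the pattern of a uniformly random agent in $\mathcal U$. Retain each point of $\omega$ independently with probability $p$, and let $F(s)$ be the first retained point after $s$, with $F(s)=\infty$ if there is none. Using independent copies $F_1,F_2,\dots$ of $F$, define
\[
J_0=0,\qquad J_b=F_b(J_{b-1}).
\]
Let $N$ be the number of $b\ge1$ with $J_b\le T$. We call these $J_b$ the \emph{jump times}.

\begin{proposition}\label{prop:ring}
Fix $p$, $\mathcal U$ and a mechanism. Suppose that there is a number $g_0$, depending only on the schedule, such that
\[
\Pr\big[|N-g_0|\ge L/4\big]\le1/10,
\]
where the probability includes the choice of the schedule. Then the agreement time on some ring exceeds $T$.
\end{proposition}

\begin{IEEEproof}
Fill the $LM$ places of the ring by a uniformly random injection into $\mathcal U$. Row $i$ of $\Phi_T$ is the final law of the following walk from $i$ in reversed time. At each point of the pattern of its current agent, the walk jumps with probability $p$ to a uniformly random place in the next layer.

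Start the walk at a fixed place, and draw its first $T$ destinations in advance. Some place is repeated with probability at most $T^2/M$. If none is repeated, the agents in these places form a uniform sample without replacement from $\mathcal U$. Such a sample is within total variation distance $T^2/|\mathcal U|$ of an independent one. For each schedule, the law of the number of jumps is thus within $2T^2/M\le1/20$ of the law of $N$.

Let $\Gamma$ be the union of the layers whose indices are congruent to an integer at distance less than $L/4$ from $g_0$. If its number of jumps is such an integer, a walk from layer $0$ ends in $\Gamma$, and a walk from layer $L/2$ ends outside $\Gamma$. By \eqref{tau}, the mean of $\tau(\Phi_T)$ over the ring and the schedule is at least $1-2(1/10+1/20)>1/2$. Hence $\E\tau(\Phi_T)>1/2$ for some fixed ring. Since $\tau(\Phi_k)$ is nonincreasing, the claim follows.
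\end{IEEEproof}

\subsection{Fluctuations of the Counting Process}
In this subsection the schedule is fixed. We first introduce a time scale in which the counting process has unit drift, after its large steps have been truncated.

\begin{lemma}\label{lem:g}
There is a function $g$ on $[0,T]$ with $g(T)=0$ and $0\le g(s-1)-g(s)\le2p$ such that, for every $s\in[0,T]$,
\begin{equation}\label{eta}
\eta_s=\big(g(s)-g(F(s)\wedge T)\big)\wedge L+\ind[F(s)>T]
\end{equation}
has mean one.
\end{lemma}

\begin{IEEEproof}
We have $\eta_T=1$. Suppose that $g$ has been constructed on $[s,T]$. For $y\ge g(s)$, put $Y_y=y-g(F(s-1)\wedge T)\ge0$ and
\[
\psi(y)=\E[Y_y\wedge L]+\Pr[F(s-1)>T].
\]
Let $E$ be the event that $s$ is a retained point. Then $F(s-1)=s$ on $E$, and $F(s-1)=F(s)$ otherwise. Thus $\psi(g(s))=1-\E[\eta_s\ind[E]]$. The retention coin at $s$ is independent of $\eta_s$, so $1-p\le\psi(g(s))\le1$.

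The function $\psi$ is continuous and is eventually at least $L$. Hence $\psi(y)=1$ for some $y\ge g(s)$, and we set $g(s-1)=y$. Markov's inequality gives $\Pr[Y_y\ge L]\le1/L\le1/2$. Therefore
\[
p\ge\psi(y)-\psi(g(s))\ge(y-g(s))\Pr[Y_y<L]\ge\frac{y-g(s)}2,
\]
which completes the induction.
\end{IEEEproof}

For $r\in[1,T]$ define
\[
\mu(r)=\frac{g(r-1)-g(r)}p,\quad u(r)=\frac{\Pr[r\text{ is a jump time}]}p,
\]
and $\nu=\mu+u$. Then $0\le\mu\le2$, $0\le u\le1$ and $0\le\nu\le3$. For $1\le b\le N+1$, the \emph{size} of the $b$th wait is $\xi_b=\mu((J_{b-1},J_b\wedge T])$. These sizes add up to $g(0)/p\le2T$. Put
\[
\Psi=\E\sum_{b=1}^{N+1}\Big(\frac{\xi_b}t\wedge1\Big)^2 .
\]

\begin{lemma}\label{lem:conc}
We have $\Pr[|N-g(0)|\ge L/4]\le33\Psi+32/L^2$.
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:g}, the variables $(p\xi_b)\wedge L+\ind[J_b>T]$ have conditional mean one given the earlier jumps. Hence
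\[
R=\sum_{b=1}^{N+1}\big(1-(p\xi_b)\wedge L-\ind[J_b>T]\big)
\]
is a martingale evaluated at a bounded stopping time. Bounding each conditional variance by the corresponding second moment gives $\E R^2\le2L^2\Psi+2$. We have $R=N-g(0)$ unless some $\xi_b$ exceeds $t$, and the latter event has probability at most $\Psi$. Chebyshev's inequality finishes the proof.
\end{IEEEproof}

The next proposition is the key step. It says that one interval of time cannot produce large waits for many values of $p$ at once. We add a subscript $p$ where several values are compared, keeping $t$ and the law of $\omega$ fixed. For an interval $I$, let
\[
Q_p(I)=\E(1-p)^{|\omega\cap I|}
\]
be the probability that $I$ contains no retained point.

\begin{proposition}\label{prop:scales}
Let $I\subseteq[1,T]$ be an interval and let $\gamma>0$. Let $\mathcal P$ be a set of admissible values $p\le1/2$, each satisfying $\gamma\le\nu_p(I)\le t$. Then
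\[
\sum_{p\in\mathcal P}pQ_p(I)\le64/\gamma .
\]
\end{proposition}

\begin{IEEEproof}
Assume that $\mathcal P$ is nonempty, and let $p$ be its largest element. For $s\in I$ we have $\E\eta_{s-1}=1$ and $p\mu(I)\le L$, so
\[
\sum_{r\in I,\,r\ge s}p\mu(r)\Pr[F(s-1)\ge r]\le1 .
\]
For $r\in I$, distinguishing the last jump time up to $r$ gives
\[
\sum_{s\in I,\,s\le r}pu(s)Q_p((s,r])\le1 .
\]
Both $\Pr[F(s-1)\ge r]$ and $Q_p((s,r])$ are at least $Q_p([s,r])$. Multiply the first inequality by $\mu(s)$ and the second by $u(r)$, and sum over $I$. For both $\varphi=\mu$ and $\varphi=u$ we obtain
\begin{equation}\label{energy}
\sum_{s,r\in I,\;s\le r}\varphi(s)\varphi(r)Q_p([s,r])\le\varphi(I)/p .
\end{equation}

Given $\omega$, write $a=|\omega\cap I|$. Cut $I$ into at most $1+pa$ intervals, each containing at most $1/p$ points of $\omega$. If $s\le r$ lie in the same piece, then $(1-p)^{|\omega\cap[s,r]|}\ge(1-p)^{1/p}\ge1/4$. By the Cauchy--Schwarz inequality over the pieces, the left side of \eqref{energy} is at least $\frac18\varphi(I)^2\,\E[1/(1+pa)]$. Adding the resulting bounds for $\mu$ and $u$ yields
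\begin{equation}\label{harmonic}
\nu_p(I)\,\E\frac p{1+pa}\le16 .
\end{equation}
On the other hand, a sum over the dyadic numbers $p'\le p$ satisfies
\[
\sum_{p'\le p}p'(1-p')^a\le2\int_0^p\exp(-ya)\,dy\le\frac{4p}{1+pa}.
\]
Taking expectations and using \eqref{harmonic} with $\nu_p(I)\ge\gamma$ proves the claim.
\end{IEEEproof}

To apply Proposition \ref{prop:scales}, we need a small family of test intervals that does not depend on $p$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:dyadic}
For every $\lambda>0$ there are a family $\mathcal I_\lambda$ of intervals in $[1,T]$ and numbers $0<\gamma(I)\le\lambda$ such that:

\emph{i)} $\sum_{I\in\mathcal I_\lambda}1/\gamma(I)\le1400T/\lambda^2$;

\emph{ii)} for every function $0\le\varphi\le3$ on $[1,T]$, every interval $I'$ with $\varphi(I')\ge\lambda$ contains some $I\in\mathcal I_\lambda$ with $\varphi(I)\ge\gamma(I)$.
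\end{lemma}

\subsection{Proof of the Lower Bounds}
\begin{IEEEproof}[Proof of Theorem \ref{thm:limits}]
In each case let $T$ be the integer part of the asserted bound. If $T=0$, any ring with $p=1$ suffices, so assume $T\ge1$. We only use values of $p$ with $L\ge2^{10}$. By Proposition \ref{prop:ring} and Lemma \ref{lem:conc}, it is enough to find $p$ and $\mathcal U$ for which the mean of $\Psi$ over the schedule is at most $1/400$.

\emph{i)} Take $\mathcal U=\mathbf N$, and let $p$ range over $2^{-j}$ with $1\le j\le\log t-10$. Fix the schedule. By Lemma \ref{lem:g}, the first wait contributes at most $\E[(p\xi_1)\wedge L]/L\le2^{-10}$ to $\Psi_p$. Let $m_p(\lambda)$ be the expected number of $b\ge2$ with $\xi_b\ge\lambda$. Then
\begin{equation}\label{layer}
\Psi_p\le2^{-10}+\frac2{t^2}\int_0^t\lambda\,m_p(\lambda)\,d\lambda .
\end{equation}
For $\lambda<6$ we use $m_p(\lambda)\le\E N\le pT$.

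Let $6\le\lambda\le t$. For $s\ge1$, let $r(s)$ be the first $r\le T$ with $\nu_p((s,r])\ge\lambda/2$, if there is one. A wait of size at least $\lambda$ keeps $\mu_p$-mass at least $\lambda-2\ge\lambda/2$ when its last point is removed. If such a wait starts at $s$, then $r(s)$ therefore exists, and $(s,r(s)]$ contains no retained point of the pattern drawn at $s$.

Whenever $r(s)$ exists, Lemma \ref{lem:dyadic} provides an interval $I_s\in\mathcal I_{\lambda/2}$ inside $(s,r(s)]$ with
\[
\gamma(I_s)\le\nu_p(I_s)\le\lambda/2+3\le t .
\]
It follows that $m_p(\lambda)\le\sum_spu_p(s)Q_p(I_s)$. For a given $I$, let $s_0$ be the least $s$ with $I_s=I$. Every other such $s$ lies strictly between $s_0$ and $r(s_0)$. The total $u_p$-mass of all these $s$ is thus at most $1+\lambda/2\le\lambda$. Hence
\[
m_p(\lambda)\le\lambda\sum_{I\in\mathcal I_{\lambda/2}}pQ_p(I)\,\ind[\gamma(I)\le\nu_p(I)\le t].
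\]
We now sum over $p$. Proposition \ref{prop:scales} and Lemma \ref{lem:dyadic} give
\[
\sum_pm_p(\lambda)\le\lambda\sum_{I\in\mathcal I_{\lambda/2}}\frac{64}{\gamma(I)}\le\frac{CT}\lambda .
\]
Substituting this into \eqref{layer}, we get $\sum_p(\Psi_p-2^{-10})\le CT/t$ for every schedule. Consequently, for some $p$ the mean of $\Psi_p$ over the schedule is at most
\[
2^{-10}+\frac{CT}{t(\log t-10)} .
\]
This is below $1/400$ when $T\le ct\log t$ and $c$ is small.

\emph{ii)} Take $p=1$ and $\lambda=53\sqrt T$. For small $c$ we have $\lambda\le t=L$. Call an agent \emph{silent} on $I$ if its pattern misses $I$. Start with $\mathcal U=\mathbf N$. As long as there is an $I\in\mathcal I_\lambda$ on which the fraction of silent agents in $\mathcal U$ is positive and at most $1/\gamma(I)$, delete those agents from $\mathcal U$. Each $I$ is used at most once, so at most $1400nT/\lambda^2\le n/2$ agents are deleted. For the final set $\mathcal U$, every $I\in\mathcal I_\lambda$ satisfies $Q_1(I)=0$ or $Q_1(I)>1/\gamma(I)$.

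Construct $g$ and $\mu$ for this set, and suppose that some wait has size at least $\lambda+2$. The agent drawn for that wait is silent on an interval of $\mu$-mass at least $\lambda$. It is therefore silent on some $I\in\mathcal I_\lambda$ with $\mu(I)\ge\gamma(I)$, and so $Q_1(I)>1/\gamma(I)$. For $s=\min I-1$, formula \eqref{eta} and the bound $\gamma(I)\le L$ give
\[
\E\eta_s\ge Q_1(I)\gamma(I)>1,
\]
a contradiction. Thus all sizes are at most $55\sqrt T$. Since they add up to at most $2T$, we obtain $\Psi\le110T^{3/2}/t^2$. This is below $1/400$ when $T\le ct^{4/3}$ and $c$ is small.

\emph{iii)} Take $p=1$ and $\mathcal U=\mathbf N$. Every wait lasts at most $D$ rounds and so has size at most $2D$. Therefore $\Psi\le4DT/t^2$, which is below $1/400$ when $T\le ct^2/D$ and $c$ is small.
\end{IEEEproof}

\section{Concluding Remarks}
We have shown that the optimal time for asynchronous agreement on a fixed rooted network is of the order of its condition number $\kappa$. For mechanisms that depend on neither the network nor the states, the optimal worst-case order is $\kappa\log(4\kappa)$, and independent random resting attains it. The same mechanism gives bounds that are free of the number of agents under adversarial bounded asynchrony.

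Optimality here refers to the number of rounds needed to halve the disagreement. We do not claim that the asymptotic rate or the factor $B^2$ in Theorem \ref{thm:univ}, or the exponent $4/3$ in Theorem \ref{thm:limits}, is sharp. The agreed value is a convex combination of the initial states, but in general it is not $\pi^\top x_0$. Our mechanisms also rely on a common count of rounds. It would be interesting to know how much of the speed-up can be kept without one, and whether timing rules that use the states can remove the logarithm.

\appendices
\section{Proof of Lemma \ref{lem:dyadic}}
A dyadic interval has the form $(a2^b,(a+1)2^b]$ with integers $a,b\ge0$. Let $\mathcal I_\lambda$ consist of the dyadic intervals in $[1,T]$ of length at least $\lambda/24$, and put
\[
\gamma(I)=\frac{\lambda^{3/2}}{80|I|^{1/2}}\le\lambda .
\]
Summing a geometric series gives
\begin{equation}\label{geom}
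\sum_{b\ge0:\;2^b\ge\lambda/24}2^{-b/2}<17\lambda^{-1/2}.
\end{equation}
There are at most $T/2^b$ dyadic intervals of length $2^b$ in $[1,T]$. Hence $\sum_I1/\gamma(I)\le80\cdot17\,T/\lambda^2$, which proves i).

Any interval $I'$ is the disjoint union of its maximal dyadic subintervals, and at most two of them have the same length. Those shorter than $\lambda/24$ have total length less than $\lambda/6$, and hence $\varphi$-mass less than $\lambda/2$. If each of the others satisfied $\varphi(I)<\gamma(I)$, then by \eqref{geom} their total mass would be less than $34\lambda/80<\lambda/2$. This contradicts $\varphi(I')\ge\lambda$ and proves ii). \hfill$\Box$

\end{document}
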